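# On the role of a priori bounds for the number of electrodes in an inverse Robin problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brojatsch and Harrach gave finite criteria under which $m$ shunt electrodes determine a Robin transmission coefficient with $n$ unknown values in $[a,b]$, and a convex program recovers it. We determine the cost of the upper bound $b$. For any fixed electrodes, the program fails once $b$ is large, whichever convex objective is used. For concentric discs with equal cells and arc-shaped electrodes, we find the sharp rate. As $n\to\infty$ and $\log b/\log n\to\infty$, the program needs $(2/\pi+o(1))\,n\log b$ electrodes, and the criteria need $(3/\pi+o(1))\,n\log b$. The lower bounds hold for all positions and sizes of the arcs, and uniform placement attains them.

For the same discs, we then construct a different convex program that needs no a priori bounds. With $O(n\log n)$ uniform electrodes covering a fixed fraction of the boundary, it recovers every coefficient in $[0,\infty]^n$.

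## 1. Introduction

We consider the detection of corrosion on a known interior interface from electrodes on the surface of a body. The corrosion is described by a Robin transmission coefficient $\gamma$ that is constant on each of $n$ cells. Brojatsch and Harrach [1] assume known bounds $a\le\gamma_j\le b$. They give two criteria, each consisting of finitely many derivative evaluations. The first certifies uniqueness, and the second certifies that a convex semidefinite program returns $\gamma$. They compute numerically how many electrodes pass these tests for concentric discs with $a=1$ and $b=3$.

A priori bounds are assumed throughout this line of work. This includes Lipschitz stability and global convergence for continuum data [2, 3], the convex reformulations of the Robin and Calderón problems [4, 5], and the globalized solver in [6]. Recently, Zhu, Zhong and Harrach [7] proved that sufficiently fine electrode arrays allow convex recovery of inclusion conductivities in a prescribed box. They also observe that a fixed array can localize potentials only to a bounded degree. Numerical evidence that convex reformulation needs more data than least squares is given in [8]. For uniqueness alone, $2n+1$ random scalar measurements suffice in identifiable analytic models [9], but these are not electrode data and do not yield a convex program. We know of no earlier result that quantifies the dependence of the number of electrodes on $b$, or that removes the bounds from a convex reformulation.

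We do both for the geometry of the experiments in [1]. At high resolution and very high contrast, no refinement of the criteria can certify the program of [1] with fewer than about two thirds of the electrodes they require. Changing the objective cannot remove the growth in $b$. This growth is nevertheless not a property of the inverse problem, and it disappears after a change of variables.

Our proofs use the converse monotonicity argument of [4] and the idea of localized potentials [10]. The lower bounds rest on analogues, for electrode potentials, of the classical inequalities of Bernstein–Walsh and Remez [11, 12]. The matching potentials come from Dolph's Chebyshev window [13]. Convexity in reciprocal coefficients goes back at least to Berryman and Kohn [14], see also [6, Lemma 2], and infinite coefficients were treated in shape reconstruction in [15]. The main difficulty in removing the bounds is to localize the corrosion current uniformly in $\gamma$, despite its concentration at junctions between cells of very different coefficients. We overcome it with potentials that vanish at all junctions.

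## 2. Main results

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Omega_1\Subset\Omega$ have Lipschitz boundary $\Gamma$, and let $\Omega_2=\Omega\setminus\overline{\Omega_1}$ be connected. The conductivity $\sigma$ equals a constant $\sigma_i>0$ on $\Omega_i$. The cells $\Gamma_1,\dots,\Gamma_n$ partition $\Gamma$ and have nonempty relative interior. The electrodes $\mathcal E_1,\dots,\mathcal E_m\subset\partial\Omega$ have positive measure and disjoint closures. We assume $n,m\ge2$ and identify vectors in $\mathbb R^n$ with piecewise constant functions on $\Gamma$.

The voltage-to-current matrix $\mathcal K(\gamma)$ of the shunt model is the symmetric matrix given by
$$U^T\mathcal K(\gamma)U=\min\Big\{\int_\Omega\sigma|\nabla v|^2+\int_\Gamma\gamma v^2:\ v\in H^1(\Omega),\ v|_{\mathcal E_k}=U_k\Big\}.\tag{1}$$
We allow $\gamma\in[0,\infty]^n$, where $\gamma_j=\infty$ means that $v=0$ on $\Gamma_j$. By weak compactness of the minimizers, $\mathcal K$ is continuous along increasing sequences. We write $\mathcal K_\infty$ for its value at $\gamma\equiv\infty$, and $v_U$ for the corresponding minimizer, which vanishes in $\Omega_1$.

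For $\gamma\in\mathbb R_+^n=(0,\infty)^n$, the measurement operator of [1] is $\mathcal F(\gamma)=\mathcal K(\gamma)^{-1}$. If $u$ is the potential generated by the currents $I$, then by [1, Lemma 1]
$$I^T(\mathcal F'(\gamma)d)I=-\int_\Gamma d\,u^2,\qquad \mathcal F(\gamma+d)-\mathcal F(\gamma)\succeq\mathcal F'(\gamma)d.\tag{2}$$
Here $\succeq$ is the Loewner order. We call an objective $J$ *exact* if every $\hat\gamma\in[a,b]^n$ is the unique solution of
$$\text{minimize } J(\gamma)\quad\text{subject to}\quad\gamma\in[a,b]^n,\ \ \mathcal F(\gamma)\preceq\mathcal F(\hat\gamma).\tag{3}$$
The program of [1] uses $J(\gamma)=\sum_j\gamma_j$.

Let $e_j$ be the $j$-th unit vector and $e_j'=\mathbb 1-e_j$. The criteria of [1] require
$$\mathcal F'(z_{j,k})\Big(\frac{2b-a}{a}\mu\,e_j'-\frac12e_j\Big)\not\preceq0,\qquad z_{j,k}=\frac a2e_j'+\Big(a+\frac{ka}{4\mu}\Big)e_j,\tag{4}$$
for $j=1,\dots,n$ and $k=2,\dots,K$. The choice $\mu=1$ is the criterion for uniqueness, and $\mu=n-1$ is the one for the convex reformulation. All we use about $K$ is that, for $b\ge4a$, the $j$-th entry of $z_{j,K}$ lies in $[b/2,2b]$.

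The obstruction comes from a single strongly corroded cell. Set
$$\gamma^{(j)}=ae_j'+be_j,\qquad\bar\gamma=\frac1n\sum_j\gamma^{(j)}=\Big(a+\frac{b-a}n\Big)\mathbb 1.$$

**Theorem 1.** *Fix the geometry, the electrodes and $a>0$. For all sufficiently large $b$ we have $\mathcal F(\bar\gamma)\prec\mathcal F(\gamma^{(j)})$ for every $j$, and no quasiconvex objective is exact.*

In particular, the converse monotonicity relation displayed after Theorem 2 in [1] must be read on $[a,b]^n$, which is all that is needed there. It never holds on the whole of $\mathbb R^n_+$.

The other results concern the *disc geometry*. Here $\Omega_1$ is the unit disc, $\Omega$ is the concentric disc of radius $e^L$, the cells are arcs of length $2\pi/n$, and the electrodes are closed arcs. The electrodes are *uniform* if they are the rotations of one arc by the multiples of $2\pi/m$.

**Theorem 2.** *In the disc geometry there are $c,C,n_0>0$, depending only on $L,\sigma_1,\sigma_2,a$, such that the following holds for $n\ge n_0$, $b\ge\max(4a,3)$ and*
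$$\Delta=C\big(\log b+n\log(n\log b)\big).$$

*(a) If the objective $\sum_j\gamma_j$ is exact, then $m\ge\frac2\pi n\log b-\Delta$. It is exact for any $m\ge\frac2\pi n\log b+\Delta$ uniform electrodes.*

*(b) If (4) holds for $\mu=1$ or for $\mu=n-1$, then $m\ge\frac3\pi n\log b-\Delta$. Both criteria hold for any $m\ge\frac3\pi n\log b+\Delta$ uniform electrodes.*

*(c) If some quasiconvex objective is exact, then $m\ge c\,n\log b-\Delta$. For uniform electrodes one can take $c=2/\pi$.*

Note that $\Delta=o(n\log b)$ when $n\to\infty$ and $\log b/\log n\to\infty$. For fixed large $n$ and $b\to\infty$, the theorem determines the coefficient of $\log b$ up to a relative error $O(1/n)$.

To remove the bounds, suppose that the electrodes cover at least a fraction $\vartheta>0$ of $\partial\Omega$. Define
$$\varepsilon=\frac\vartheta6\min\Big(\sigma_1,\frac{\sigma_2}L\Big),\qquad s_j=\frac1{\gamma_j+\varepsilon},\qquad\mathcal H(s)=\mathcal K(\gamma).$$
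The cube $[0,1/\varepsilon]^n$ then parametrizes all of $[0,\infty]^n$.

**Theorem 3.** *In the disc geometry there is $C$, depending only on $L,\sigma_1,\sigma_2,\vartheta$, with the following property. For $n\ge2$ and any $m\ge Cn\log n$ uniform electrodes covering at least a fraction $\vartheta$ of $\partial\Omega$, there is $\lambda>0$, depending on this configuration, such that:*

*(a) For all $s,\hat s\in[0,1/\varepsilon]^n$,*
$$\|\mathcal H(s)-\mathcal H(\hat s)\|_2\ge\lambda\|s-\hat s\|_\infty.$$
*In particular, $\mathcal K$ is injective on $[0,\infty]^n$, and $\mathcal F$ is injective on $\mathbb R_+^n$.*

*(b) Let $\hat s\in[0,1/\varepsilon]^n$ and $\delta\ge0$, and let $Y^\delta$ be symmetric with $\|Y^\delta-\mathcal H(\hat s)\|_2\le\delta$. The problem*
$$\text{minimize }\sum_js_j\quad\text{subject to}\quad s\in[0,1/\varepsilon]^n,\ \ \mathcal H(s)\preceq Y^\delta+\delta\,\mathrm{Id}\tag{5}$$
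*is convex and has a minimizer. Every minimizer $s^\delta$ satisfies $\|s^\delta-\hat s\|_\infty\le2\delta/\lambda$. For $\delta=0$, the only minimizer is $\hat s$.*

Both positive results use an elementary observation that underlies [4]. If $\sum_id_i\le0$, then some $j$ satisfies $d_j\le-\|d\|_\infty/(n-1)$. For this $j$ and all real $u\in L^2(\Gamma)$,
$$-\int_\Gamma d\,u^2\ \ge\ \|d\|_\infty\Big(\frac{\|u\|_{\Gamma_j}^2}{n-1}-\|u\|^2_{\Gamma\setminus\Gamma_j}\Big).\tag{6}$$
Here $\|\cdot\|_S$ is the norm of $L^2(S)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Gamma)$.

### 2.1. Failure for large upper bounds

*Proof of Theorem 1.* Let $\mathcal K_j$ be the matrix (1) for the coefficient that is $\infty$ on $\Gamma_j$ and $a$ elsewhere. Then $\mathcal K(\gamma^{(j)})\preceq\mathcal K_j\preceq\mathcal K_\infty$ for all $b$.

Suppose that $U^T\mathcal K_jU=U^T\mathcal K_\infty U$. Then $v_U$ is also the minimizer for $\mathcal K_j$. Since $v_U$ vanishes in $\Omega_1$ and on $\Gamma$, the Euler–Lagrange equation shows that it is harmonic in a ball around an interior point of another cell. Hence it vanishes in this ball, and therefore in $\Omega_2$, so that $U=0$. Thus $\mathcal K_j\prec\mathcal K_\infty$.

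As $b\to\infty$ we have $\mathcal K(\bar\gamma)\to\mathcal K_\infty$. For large $b$ it follows that $\mathcal K(\gamma^{(j)})\prec\mathcal K(\bar\gamma)$ for all $j$, and inversion gives the first claim. If $J$ is quasiconvex, then $J(\bar\gamma)\le J(\gamma^{(j)})$ for some $j$. So $\hat\gamma=\gamma^{(j)}$ is not the unique solution of (3). ∎

### 2.2. Reduction to the interface

From now on we work in the disc geometry, with coordinates $x=e^{y+i\theta}$, and identify $\Gamma$ with $\mathbb R/2\pi\mathbb Z$. We set
$$\omega_k=e^{ik\theta},\qquad\hat f(k)=\frac{(f,\omega_k)}{2\pi},\qquad\kappa=\sigma_1+\sigma_2,\qquad h=\frac L2.$$
The constants $c,C>0$ may change from line to line. They depend on $L,\sigma_1,\sigma_2$, in Sections 2.3 and 2.4 also on $a$, and in Section 2.5 also on $\vartheta$.

Let $\Lambda\ge0$ be the self-adjoint operator on $L^2(\Gamma)$ with quadratic form
$$(\Lambda\varphi,\varphi)=\min\Big\{\int_\Omega\sigma|\nabla v|^2:\ v|_\Gamma=\varphi,\ v=0\text{ on all electrodes}\Big\}.$$
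Put $f_U=\sigma_2\partial_yv_U|_{y=0+}$ and $W=\{f_U:U\in\mathbb R^m\}$. The map $U\mapsto f_U$ is injective by unique continuation.

If $z$ vanishes on the electrodes, then $\int_\Omega\sigma\nabla v_U\cdot\nabla z=-(f_U,z)$. Writing $v=v_U+z$ in (1), we see that for finite $\gamma$ the minimizer has trace $(\Lambda+\gamma)^{-1}f_U$ on $\Gamma$, and
$$U^T\mathcal K(\gamma)U=U^T\mathcal K_\infty U-(f_U,(\Lambda+\gamma)^{-1}f_U).\tag{7}$$
So the traces of all electrode potentials form the space $V_\gamma=(\Lambda+\gamma)^{-1}W$. By the weak maximum principle, $(\Lambda+\gamma)^{-1}$ preserves nonnegativity.

**Lemma 1.** *We have $\Lambda=D+R$, where $D\omega_k=\kappa|k|\omega_k$ and*
$$|(R\omega_k,\omega_l)|\le Ce^{-\frac34L(|k|+|l|)}.$$
*In particular, $\Lambda$ has domain $H^1(\Gamma)$. If the electrodes cover at least a fraction $\vartheta$ of $\partial\Omega$, then $\Lambda\ge2\varepsilon$.*

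*Proof.* Dropping the condition on the electrodes, or imposing it on all of $\partial\Omega$, gives operators $\Lambda_-\le\Lambda\le\Lambda_+$. These are Fourier multipliers with symbols
$$\sigma_1|k|+\sigma_2|k|\tanh(|k|L)\qquad\text{and}\qquad\sigma_1|k|+\sigma_2|k|\coth(|k|L),$$
the latter being $\sigma_2/L$ at $k=0$. Both symbols equal $\kappa|k|+O(e^{-3L|k|/2})$. The Cauchy–Schwarz inequality for the nonnegative form $\Lambda-\Lambda_-$ gives the bound on $R$.

Next let $v$ vanish on the electrodes and have trace $\varphi$ with mean $\bar\varphi$. Let $E_i$ be its energy in $\Omega_i$, and let $S$ be the set of angles covered by electrodes. Then $\|\varphi-\bar\varphi\|^2\le E_1/\sigma_1$, and integration in $y$ gives $\|\varphi\|_S^2\le LE_2/\sigma_2$. Since $2\pi\vartheta\bar\varphi^2\le2\|\varphi\|_S^2+2\|\varphi-\bar\varphi\|^2$, we obtain
$$\|\varphi\|^2\le\frac3\vartheta\Big(\frac{E_1}{\sigma_1}+\frac{LE_2}{\sigma_2}\Big)\le\frac{E_1+E_2}{2\varepsilon}.\qquad∎$$

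Let $t_1,\dots,t_{2m}$ be the angles of the electrode endpoints. For $0\le y<L$ define
$$G(\theta,y)=\frac y2+\sum_{k\ge1}\frac{\sinh ky}{k\cosh kL}\cos k\theta,\qquad\Phi(\theta,y)=\frac12\sum_{l=1}^{2m}G(\theta-t_l,y).$$
Extended evenly across $y=L$, the function $G$ is the Green function of the cylinder $0<y<2L$, with singularity $-\log|\theta+i(y-L)|$.

The derivative $\partial_yG$ is $\pi$ times the sum of the two Poisson kernels of the cylinder $|y|<L$, so $\Phi$ increases with $y$. On $0\le y\le h$, the function $\Phi$ and its derivatives up to order two are $O(m)$. The function
$$\beta=\partial_y\Phi(\cdot,0)\ge0$$
has mean $m/2$. For uniform electrodes only the frequencies in $m\mathbb Z$ survive, so that
$$\Phi(\theta,h)\le\frac{mh}2+C,\qquad\beta\le\frac m2+C.\tag{8}$$

**Lemma 2.** *Every $f\in W$ extends holomorphically to $|y|<L$, and*
$$|f(\theta+iy)|\le\|f\|_\infty e^{\Phi(\theta,|y|)}.$$

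*Proof.* Let $f=f_U$. The function $H=\sigma_2(\partial_yv_U+i\partial_\theta v_U)$ is holomorphic in $\theta+iy$ for $0<y<L$. It extends by reflection across $y=0$, where it equals $f$.

On $y=L$, the function $H$ is real on the electrodes and imaginary on the gaps. Hence $H^2$ extends by reflection to the cylinder $0<y<2L$ without the points $t_l+iL$. It is integrable because $v_U$ has finite energy, so these points are at most simple poles. Thus $\log|H^2|-2\Phi$ extends to a subharmonic function on the cylinder. On both boundary circles it is at most $2\log\|f\|_\infty$, and the maximum principle gives the claim. ∎

We write $[f]=\sum_k(1+|k|)|\hat f(k)|$.

**Corollary 1.**

*(a) Every $f\in W$ satisfies $[f]\le Cm^3\|f\|_{H^{-1}}$.*

*(b) For uniform electrodes, every real trigonometric polynomial $P$ of degree at most $N<m/2$ satisfies*
$$\operatorname{dist}_{H^1}(P,W)\le Cm^2e^{-h(m/2-N)}\|P\|.$$

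*Proof.* (a) Shifting the contour to $y=\pm h$ gives $|\hat f(k)|\le\|f\|_\infty e^{Cm-h|k|}$. For a large constant $C_1$, the frequencies $|k|>C_1m$ therefore contribute at most $\|f\|_\infty/2\le[f]/2$ to $[f]$. The others contribute at most $Cm^3\|f\|_{H^{-1}}$ by Cauchy–Schwarz.

(b) We may assume that $m/2-N$ exceeds a large constant, since otherwise $0\in W$ is close enough. Number the electrodes consecutively. For $|k|\le N$ take the complex voltages $U_l=e^{2\pi ikl/m}$. By symmetry, $f=f_U\ne0$ contains only frequencies $l\in k+m\mathbb Z$, and those with $l\ne k$ satisfy $|l|\ge m-N$.

Apply Lemma 2 and (8) to the real and imaginary parts of $f$. This gives $|\hat f(l)|\le C\|f\|_\infty e^{h(m/2-|l|)}$. Summing over $l\ne k$ first yields $\|f\|_\infty\le2|\hat f(k)|$, and then
$$\|f/\hat f(k)-\omega_k\|_{H^1}\le Cme^{-h(m/2-N)}.$$
Multiply by $\hat P(k)$, sum over $k$, and take the real part. ∎

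### 2.3. A limit on the localization of potentials

Put $\beta_j=\sup_{\Gamma_j}\beta$. Every $j$ satisfies $\beta_j\le Cm$. Since $\beta$ has mean $m/2$ and $|\beta'|\le Cm$,
$$\beta_j\le\frac m2+\frac{Cm}n\quad\text{for at least one }j.\tag{9}$$

**Lemma 3.** *Let $n\ge n_0$, $B\ge1$, $f\in W$ and $g=B(\Lambda+B)^{-1}f$. If $r\in L^2(\Gamma)$ equals $g$ outside $\Gamma_j$, then*
$$\|f\|\le(mn)^C\exp\Big(\frac\pi n\Big(\beta_j+\frac{Cm}n\Big)\Big)\|r\|_{H^{-1}}.$$

*Proof.* We may assume that $f\ne0$ and that $\Gamma_j$ is centred at $0$.

*Step 1: growth of $g$.* Since $f=g+\Lambda g/B$, we have $\|f\|_{H^{-1}}\le C\|g\|$. Put $f_1=f-Rg/B$, so that $g=B(D+B)^{-1}f_1$. Corollary 1(a) and Lemma 1 give
$$[f]+[f_1]+[g]\le Cm^3\|g\|_\infty.\tag{10}$$
Moreover, $Rg$ is holomorphic and bounded by $C\|g\|$ on $|y|\le h$.

Let the superscripts $+$ and $-$ denote the parts with frequencies $k\ge0$ and $k<0$. The functions $f_1^+$ and $g^+$ are bounded by $[f_1]$ in the upper half-plane, and so is $f_1^-$ in the lower half-plane. Fix $0\le y\le h$. Lemma 2 and the monotonicity of $\Phi$ show that
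$$|f_1^-(\theta+iy')|\le Cm^3\|g\|_\infty e^{\Phi(\theta,y)}\quad\text{for all }y'\le y.$$
Comparing Fourier coefficients gives $g^-(\zeta)=\int_0^\infty Be^{-Bt}f_1^-(\zeta-i\kappa t)\,dt$. Since $g$ is real on $\Gamma$, we conclude that
$$|g(\theta+iy)|\le Cm^3\|g\|_\infty e^{\Phi(\theta,|y|)}\quad\text{for }|y|\le h.$$

*Step 2: smoothing.* Let $\tilde g$ be the convolution of $g$ with the hat function of integral one on $[-\delta_0,\delta_0]$, where $\delta_0=cm^{-3}n^{-2}$. For small $c$, (10) gives $S:=\|\tilde g\|_\infty\ge\|g\|_\infty/2$. As $|\partial_\theta\Phi|\le Cm$, there is a constant $C_2\ge1$ with
$$|\tilde g(\theta+iy)|\le C_2m^3Se^{\Phi(\theta,|y|)}\quad\text{for }|y|\le h.\tag{11}$$
Let $\ell=\pi/n+\delta_0$ and $\Gamma^*=(-\ell,\ell)$. Outside $\Gamma^*$, the convolution only involves values of $g$ outside $\Gamma_j$. Hence
$$S_0:=\max_{\Gamma\setminus\Gamma^*}|\tilde g|\le C\delta_0^{-3/2}\|r\|_{H^{-1}}.\tag{12}$$
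We have $S_0>0$ by analyticity. It remains to estimate $X=\log(S/S_0)\ge0$.

*Step 3: a barrier.* Define
$$\Psi(\zeta)=2\log\big|z+\sqrt{z^2-1}\big|,\qquad z=\frac{\cos(\zeta/2)}{\cos(\ell/2)},$$
with the branch for which $\Psi\ge0$. This function is $2\pi$-periodic and continuous. It vanishes on $\Gamma\setminus\Gamma^*$ and is harmonic elsewhere. Since $\Psi-|y|$ is bounded, the maximum principle gives $\Psi\ge|y|$. Also
$$\Psi_0:=\max_\Gamma\Psi=2\operatorname{arcosh}\frac1{\cos(\ell/2)}=\frac\pi n+O(n^{-2}).$$

Let $\beta^*=\sup_{\Gamma^*}\beta\le\beta_j+Cm\delta_0$, and set
$$Z=\Phi(\theta,|y|)-\beta^*|y|+\Big(\beta^*+\frac{X+\log(C_2m^3)}h\Big)\Psi.$$
The jump of $\partial_yZ$ across $\Gamma^*$ is $2(\beta-\beta^*)\le0$. So $Z$ is superharmonic in the cylinder $|y|<h$ slit along $\Gamma\setminus\Gamma^*$.

The inequality $\log(|\tilde g|/S_0)\le Z$ holds on the slit by the definition of $S_0$, and on $|y|=h$ by (11). It therefore holds throughout. Taking the maximum over $\Gamma$ gives
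$$X\le\Big(\beta^*+\frac{X+\log(C_2m^3)}h\Big)\Psi_0.$$
For $n\ge n_0$ we have $\Psi_0/h\le C/n\le1/2$. Solving for $X$ and using $\beta_j\le Cm$, we get
$$X\le\frac\pi n\Big(\beta_j+\frac{Cm}n\Big)+C\log(mn).$$
By (10), $\|f\|\le Cm^3e^XS_0$, and (12) completes the proof. ∎

**Corollary 2.** *Let $n\ge n_0$ and $\gamma=\alpha e_j'+Be_j$, with $0<\alpha\le a$ and $B\ge1$. Then every $u\in V_\gamma$ satisfies*
$$B\|u\|_{\Gamma_j}^2\le(mn)^C\exp\Big(\frac\pi n\Big(\beta_j+\frac{Cm}n\Big)\Big)\|u\|_{\Gamma\setminus\Gamma_j}\|u\|.\tag{13}$$

*Proof.* Let $f=(\Lambda+\gamma)u\in W$. Split $u=u_{\rm in}+u_{\rm out}$ into its parts on and off $\Gamma_j$. From $(\Lambda+B)u=f+(B-\alpha)u_{\rm out}$ we obtain
$$B(\Lambda+B)^{-1}f=Bu_{\rm in}+r,\qquad r=(\Lambda+\alpha)B(\Lambda+B)^{-1}u_{\rm out}.$$
Since $B(\Lambda+B)^{-1}$ is a contraction, $\|r\|_{H^{-1}}\le C\|u_{\rm out}\|$. Now use $B\|u_{\rm in}\|^2\le(f,u)\le\|f\|\|u\|$ and Lemma 3. ∎

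*Proof of the lower bounds in Theorem 2.* We may assume $m\le n\log b$. Then $\log(mn)\le2\log(n\log b)$ and $m/n\le\log b$. Consequently, for $\tau\in\{2,3\}$,
$$b^{\tau/2}\le(mn)^C\exp\Big(\frac\pi n\Big(\frac m2+\frac{Cm}n\Big)\Big)\quad\text{implies}\quad m\ge\frac\tau\pi n\log b-\Delta.\tag{14}$$

(a) Take $j$ as in (9). Suppose that every nonzero $u\in V_{\gamma^{(j)}}$ satisfies $\|u\|_{\Gamma_j}^2<\|u\|^2/n$. The direction
$$d=\bar\gamma-\gamma^{(j)}=(b-a)\Big(\frac1n\mathbb 1-e_j\Big)$$
then has $\mathcal F'(\gamma^{(j)})d\prec0$ by (2). For small $t>0$, the point $\gamma^{(j)}+td$ is feasible in (3) with $\hat\gamma=\gamma^{(j)}$, and it has the same sum. This contradicts exactness. So some $u\ne0$ has $\|u\|^2_{\Gamma_j}\ge\|u\|^2/n$. Inserting it into (13) gives the hypothesis of (14) with $\tau=2$.

(b) Take $j$ as in (9). By (2), condition (4) at $z_{j,K}$ provides $u\in V_{z_{j,K}}$ with
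$$\|u\|_{\Gamma_j}^2>\frac{2b}a\|u\|^2_{\Gamma\setminus\Gamma_j}.$$
In particular $\|u\|^2\le2\|u\|^2_{\Gamma_j}$. Now (13), with $\alpha=a/2$ and $B\ge b/2$, gives the hypothesis of (14) with $\tau=3$.

(c) Choose $j$ to maximize $J(\gamma^{(j)})$. The points $\gamma^{(j)}+td$ from (a) lie in the convex hull of $\gamma^{(1)},\dots,\gamma^{(n)}$, so their objective is at most $J(\gamma^{(j)})$. The argument of (a) thus applies to this $j$. With $\beta_j\le Cm$ it gives $b\le(mn)^Ce^{Cm/n}$, which proves the first claim. For uniform electrodes, use (8) instead. ∎

### 2.4. Potentials that attain the limit

*Proof of the upper bounds in Theorem 2.* Let $\tau\in\{2,3\}$, and take $m\ge\frac\tau\pi n\log b+\Delta$ uniform electrodes. Fix $\gamma\in[a/2,2b]^n$ and a cell $\Gamma_j$, which we centre at $0$. Put
$$N=\Big\lfloor\frac m2-\frac{\pi m}{2hn}\Big\rfloor,\qquad P(\theta)=\frac{T_{2N}\big(\cos(\theta/2)/\cos(\pi/2n)\big)}{T_{2N}\big(1/\cos(\pi/2n)\big)},$$
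where $T_{2N}$ is the Chebyshev polynomial. Then $P$ is a trigonometric polynomial of degree $N$ with $\|P\|_\infty=1$, so $\|P\|\ge cm^{-1/2}$. Since $\operatorname{arcosh}(1/\cos x)\ge x$, we have $|P|\le2e^{-\pi N/n}$ outside $\Gamma_j$.

Let $\Pi_N$ be the projection onto the frequencies $|k|\le N$, and write
$$(\Lambda+\gamma)P=\big((D+\gamma_j)P+\Pi_NRP\big)+(1-\Pi_N)RP+(\gamma-\gamma_j)P.$$
For $n\ge n_0$, the last two terms have norm at most $Cbe^{-\pi N/n}$. The first has degree at most $N$ and norm at most $Cbm$. As $h(m/2-N)\ge\pi N/n$, Corollary 1(b) gives $f\in W$ with
$$\|(\Lambda+\gamma)P-f\|\le Cbm^3e^{-\pi N/n}.$$
Since $\Lambda+\gamma\ge a/2$, the function $u=(\Lambda+\gamma)^{-1}f\in V_\gamma$ satisfies
$$\frac{\|u-P\|+\|P\|_{\Gamma\setminus\Gamma_j}}{\|P\|}\le Cbm^4\exp\Big(-\frac{\pi m}{2n}\Big(1-\frac Cn\Big)\Big).$$

The right side decreases in $m$ for $m\ge Cn$, so we may evaluate it at $m=\frac\tau\pi n\log b+\Delta$. By enlarging the constant in $\Delta$, we can make it smaller than any prescribed multiple of $n^{-1/2}b^{1-\tau/2}$. We can thus achieve $u\ne0$ and
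$$\|u\|^2_{\Gamma\setminus\Gamma_j}\le\frac{\min(1,a/4)}{n}\,b^{2-\tau}\|u\|_{\Gamma_j}^2.\tag{15}$$

For $\tau=3$, (15) and (2) give (4) for both values of $\mu$, because all test points lie in $[a/2,2b]^n$.

For $\tau=2$, let $\gamma\ne\hat\gamma$ lie in $[a,b]^n$ with $\sum_i\gamma_i\le\sum_i\hat\gamma_i$. Take $j$ from (6) for $d=\gamma-\hat\gamma$, and take $u\in V_{\hat\gamma}$ satisfying (15). Then (2) and (6) show that $\mathcal F(\gamma)\not\preceq\mathcal F(\hat\gamma)$. Hence the sum is exact. ∎

### 2.5. A convex reformulation without a priori bounds

We now prove Theorem 3. By Lemma 1, the operator $A=\Lambda-\varepsilon$ satisfies $A\ge\varepsilon$.

**Lemma 4.** *For every $U$, the function $s\mapsto U^T\mathcal H(s)U$ is convex and lower semicontinuous on $[0,1/\varepsilon]^n$. If $\hat s$ corresponds to a finite coefficient $\hat\gamma$, then*
$$U^T\big(\mathcal H(s)-\mathcal H(\hat s)\big)U\ge-\int_\Gamma(s-\hat s)\,\hat q^2,\qquad\hat q=(\hat\gamma+\varepsilon)(\Lambda+\hat\gamma)^{-1}f_U.\tag{16}$$

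*Proof.* For $s>0$ we have
$$(\Lambda+\gamma)^{-1}=(A+1/s)^{-1}=A^{-1}-A^{-1}(A^{-1}+s)^{-1}A^{-1}.$$
With $f=f_U$, formula (7) therefore becomes
$$U^T\mathcal H(s)U=U^T\mathcal K_\infty U-(f,A^{-1}f)+\sup_{q\in L^2(\Gamma)}\Big(2(q,A^{-1}f)-(q,A^{-1}q)-\int_\Gamma sq^2\Big).\tag{17}$$
The supremum is attained at $q=(\gamma+\varepsilon)(\Lambda+\gamma)^{-1}f$. Both sides are continuous along decreasing sequences $s$, so (17) holds on the closed cube. It is a supremum of affine functions of $s$, and all claims follow. ∎

*Remark.* By (17), the constraint in (5) says that a quadratic form in $(q,U)$, depending affinely on $s$, is nonnegative. Like the program of [1], it thus becomes a linear matrix inequality after discretization.

In view of (16), we have to localize $q=(\gamma+\varepsilon)u$ in place of $u$. The next lemma controls $q$ independently of $\gamma$. Let $x_i$ be the junction at which $\Gamma_i$ ends and $\Gamma_{i+1}$ begins, with cyclic numbering.

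**Lemma 5.** *Let $\gamma\in[0,\infty)^n$, $f\in H^1(\Gamma)$ and $u=(\Lambda+\gamma)^{-1}f$. If $u(x_i)=0$ for all $i$, then*
$$\|(\gamma+\varepsilon)u\|\le C\|f\|_{H^1}.$$

*Proof.* We have $u\in H^1$ and $\|u\|\le C\|f\|$. Since $u$ vanishes at the jumps of $\gamma$, also $\gamma u\in H^1$, with $(\gamma u)'=\gamma u'$. Hence $Du=f-Ru-\gamma u\in H^1$, and differentiation gives
$$(D+\gamma)u'=(f-Ru)'.$$
As $u'$ has mean zero, $(Du',u')\ge\kappa\|u'\|^2$. Testing with $u'$ therefore yields $\|u'\|\le C\|f\|_{H^1}$. Finally, $(\gamma+\varepsilon)u=f-\Lambda u+\varepsilon u$. ∎

It remains to impose these $n$ conditions exactly within $W$. Let $p\ge5$ be an integer and $M=pn$. Let $\varphi_j$ be the convolution of $2p+2$ normalized indicator functions of intervals of length $2/M$, centred in $\Gamma_j$. It is of class $C^{2p}$, is supported in the interior of $\Gamma_j$, and satisfies
$$\int_\Gamma\varphi_j=1,\qquad|\hat\varphi_j(k)|\le\min\big(1,(M/|k|)^p\big),\qquad\|\varphi_j^{(r)}\|_\infty\le M^{r+1}\quad(r\le2p).$$
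Let $\psi_i$ be the primitive of $\varphi_i-\varphi_{i+1}$ that equals $1$ near $x_i$ and $0$ near the other junctions. Then $\|\psi_i^{(r)}\|_\infty\le M^r$ for $r\le2p$.

Fix $\gamma\in[0,\infty)^n$ and $j$. Define
$$w=(\Lambda+\gamma)^{-1}1,\qquad f_0=\frac{(\Lambda+\gamma)\varphi_j}{\gamma_j+\varepsilon},\qquad f_i=(\Lambda+\gamma)(\psi_iw)\quad(1\le i\le n).$$
The function $w$ is continuous and nonnegative, and $\|w\|\le C$. The source $f_0$ would produce $q=\varphi_j$, and $f_i$ adjusts the potential at $x_i$ without changing it at the other junctions.

**Lemma 6.** *With constants independent of $\gamma$, $n$ and $p$, each $f\in\{f_0,\dots,f_n\}$ satisfies*
$$|\hat f(k)|\le\begin{cases}CM,&|k|\le4M,\\ CM(2M/|k|)^{p-1}+Ce^{-c|k|},&|k|>4M.\end{cases}$$

*Proof.* For $f_0$, use $\gamma\varphi_j=\gamma_j\varphi_j$, Lemma 1, and $(\kappa|k|+\gamma_j)/(\gamma_j+\varepsilon)\le C(1+|k|)$.

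Now let $f=f_i$ and $\psi=\psi_i$. Since $(\Lambda+\gamma)w=1$, every $z\in H^1$ satisfies
$$(f,\omega_k)=(1,z)+\big(w,\ \psi(\Lambda+\gamma)\omega_k-(\Lambda+\gamma)z\big).\tag{18}$$
For $z=\psi\omega_k$ the terms containing $\gamma$ cancel, and we get $|\hat f(k)|\le C(|k|+M)$. This settles $|k|\le4M$.

Since $f$ is real, it remains to treat $k>4M$. We choose
$$z=\chi\omega_k,\qquad\chi=\sum_{r=0}^{p-1}\rho^r\psi^{(r)},\qquad\rho=\frac{i\kappa}{\kappa k+\gamma}.$$
The function $\rho$ is constant on each cell, and $|\rho|\le1/k$. As $\psi'$ vanishes near all junctions, $\chi$ is of class $C^p$, with $\|\chi\|_\infty\le2$ and $\|\chi^{(p)}\|_\infty\le2M^p$. The sum telescopes to $\chi-\rho\chi'=\psi-\rho^p\psi^{(p)}$. Therefore
$$\psi(\Lambda+\gamma)\omega_k-(\Lambda+\gamma)z=i\kappa\rho^{p-1}\psi^{(p)}\omega_k-(D+i\kappa\partial_\theta)z+\psi R\omega_k-Rz.\tag{19}$$
The first term on the right has norm at most $CM(M/k)^{p-1}$.

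Let $z_0$ be the part of $z$ with frequencies $l\le k/2$. For these, $\hat z(l)=\hat\chi(l-k)$ and $|l-k|\ge\max(|l|,k/2)$. Hence
$$\|z_0\|_{H^1}\le C(2/k)^{p-1}\|\chi^{(p)}\|\le CM(2M/k)^{p-1}.$$
The operator $D+i\kappa\partial_\theta$ annihilates all nonnegative frequencies. So both $|(1,z)|$ and $\|(D+i\kappa\partial_\theta)z\|$ are at most $C\|z_0\|_{H^1}$. By Lemma 1, the last two terms of (19) have norm at most $C\|z_0\|+Ce^{-ck}$. Inserting these bounds into (18) proves the claim. ∎

**Lemma 7.** *Let $p=\lceil C_3\log n\rceil$ with a sufficiently large constant $C_3$, and take $m\ge16M$ uniform electrodes. For every $\gamma\in[0,\infty)^n$ and every $j$, there is $f\in W$ with $\|f\|\le CM^3$ and*
$$\|(\gamma+\varepsilon)(\Lambda+\gamma)^{-1}f-\varphi_j\|\le\frac1{10}.$$

*Proof.* Let $N=\lfloor m/4\rfloor\ge4M$. For $0\le i\le n$, Lemma 6 gives
$$\|f_i\|_{H^1}\le CM^3,\qquad\|(1-\Pi_N)f_i\|_{H^1}\le CM^3e^{-cp}.$$
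Apply Corollary 1(b) to $\Pi_Nf_i$. Since $m\ge p$, we obtain functions $r_i$ with
$$f_i+r_i\in W,\qquad\|r_i\|_{H^1}+\|r_i\|_\infty\le\eta:=CM^3e^{-cp}.$$
By taking $C_3$ large, we can make $nM^3\eta$ as small as we wish, uniformly in $n\ge2$.

The maximum principle gives $|(\Lambda+\gamma)^{-1}r_i|\le\eta w$ on $\Gamma$. We can thus write
$$\big((\Lambda+\gamma)^{-1}r_i\big)(x_k)=\xi_{ki}\,w(x_k)\quad\text{with }|\xi_{ki}|\le\eta.$$
For $f=f_0+r_0+\sum_{i=1}^nc_i(f_i+r_i)\in W$, the function $u=(\Lambda+\gamma)^{-1}f$ has the values
$$u(x_k)=\Big(c_k+\xi_{k0}+\sum_{i=1}^n\xi_{ki}c_i\Big)w(x_k).$$
As $n\eta\le1/2$, a Neumann series provides coefficients $|c_i|\le2\eta$ for which all brackets vanish. In particular, $\|f\|\le CM^3$.

With this choice, the function
$$(\Lambda+\gamma)^{-1}(f-f_0)=u-\frac{\varphi_j}{\gamma_j+\varepsilon}$$
vanishes at every junction. Lemma 5 now gives
$$\|(\gamma+\varepsilon)u-\varphi_j\|\le C\|f-f_0\|_{H^1}\le CnM^3\eta\le\frac1{10}.\qquad∎$$

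*Proof of Theorem 3.* The condition $m\ge16M$ of Lemma 7 follows from $m\ge Cn\log n$. We claim that there is $\lambda>0$ such that, on the closed cube,
$$\sum_is_i\le\sum_i\hat s_i\quad\text{implies}\quad\lambda_{\max}\big(\mathcal H(s)-\mathcal H(\hat s)\big)\ge\lambda\|s-\hat s\|_\infty.\tag{20}$$

First let $\hat s>0$. Take $j$ from (6) for $d=s-\hat s$, and take $f=f_U$ from Lemma 7 for $\hat\gamma$ and $j$. The linear map $U\mapsto f_U$ is injective and does not depend on the coefficient. Hence $|U|\le C'$, with $C'$ independent of $s$ and $\hat s$.

Since $\|\varphi_j\|^2\ge n/2\pi$, the function $\hat q$ in (16) satisfies
$$\frac{\|\hat q\|^2_{\Gamma_j}}{n-1}-\|\hat q\|^2_{\Gamma\setminus\Gamma_j}\ge\Big(\frac1{\sqrt{2\pi}}-\frac1{10}\Big)^2-\frac1{100}\ge\frac1{20}.$$
So (16) and (6) give (20) with $\lambda=1/(20C'^2)$. For general $\hat s$, apply this to $(1-t)\hat s+(t/\varepsilon)\mathbb 1$, which decreases to $\hat s$ as $t\downarrow0$.

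Part (a) follows from (20), after interchanging $s$ and $\hat s$ if necessary.

For (b), the feasible set is convex and compact by Lemma 4, and it contains $\hat s$. So a minimizer exists. Every minimizer satisfies $\sum_is_i^\delta\le\sum_i\hat s_i$ and $\mathcal H(s^\delta)-\mathcal H(\hat s)\preceq2\delta\,\mathrm{Id}$. The error bound follows from (20). ∎

## 3. Conclusion

The upper bound $b$ is essential to the convex program of [1], and no quasiconvex objective removes it. In the disc geometry, as $n\to\infty$ and $\log b/\log n\to\infty$, the criteria need asymptotically $\frac3\pi n\log b$ electrodes and the program itself needs $\frac2\pi n\log b$. Optimizing the positions and sizes of the arcs does not improve either constant. In the variables $1/(\gamma_j+\varepsilon)$, on the other hand, $O(n\log n)$ uniform electrodes with fixed coverage give uniqueness, Lipschitz stability and convex recovery at every contrast.

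The stability in Theorem 3 is measured in these new variables, and we have not estimated how $\lambda$ decays with $n$. We also do not know whether the order $n\log n$ is optimal. Finally, the proof uses that planar cells meet in finitely many points. In three dimensions they meet along curves, and we leave open whether finitely many electrodes admit a convex reformulation without bounds there.
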